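# Can a Corpus Be Sanitized Twice? The Cost of Repeated Classifier-Based Redaction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Organizations that share text often remove identifiers with learned classifiers, and the same documents may be released several times by sanitizers trained on different data. Li, Vorobeychik, Li and Malin protect one release by redacting until an attacker's classifier is no longer profitable. We ask what this guarantee costs when the attacker can compare $r$ independent releases. Let $a$ be the ratio of sensitive to harmless words, multiplied by the ratio of the loss from a leak to the value of a word. For halfplanes and many other classes, we determine the worst-case fraction of harmless words that must be redacted, with no limit on the amount of training data. It is exactly $a$ for one release, and still exactly $a$ for two. For each $r\ge3$ it is asymptotic to $(1-1/r)(a/r)^{1/(r-1)}$ as $a\to0$. The cost returns to $a$ if the publishers share a short public random seed.

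**Index Terms**—Data sanitization, composition attacks, replicability, fixed-point theorems

## 1 INTRODUCTION

Clinical notes, court records and email archives are rarely shared only once. A hospital may retrain its de-identification system and export the same notes again, or several institutions may each sanitize their own copy of a record. Because the classifiers are learned from different samples, the releases differ. A reader who aligns them learns which words one system suppressed and another let through, and these are natural places to look for identifiers.

Li et al. [1] gave a formal guarantee for a single release. Their algorithm, *GreedySanitize*, repeatedly trains a classifier on the remaining data and removes its predicted positives. It stops at a local optimum, where the attacker's classifier satisfies $L\cdot TP\le C\cdot FP$. Here $TP$ and $FP$ count true and false positives, $L$ is the loss from a leaked identifier, and $C$ is the value of a harmless word. Some identifiers remain, but the attacker must read many harmless words to reach each one.

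We ask how much data must be given up for this inequality to survive the comparison of $r$ independently trained releases. Let $\alpha$ be the fraction of sensitive words and let $a=\frac LC\cdot\frac{\alpha}{1-\alpha}$. Write $\Phi_r(a)$ for the least worst-case fraction of harmless words that must be redacted. We prove that

$$\Phi_1(a)=\Phi_2(a)=a,\qquad \Phi_r(a)\sim\Big(1-\frac1r\Big)\Big(\frac ar\Big)^{1/(r-1)}\quad(r\ge3,\ a\to0).$$

Thus a second release is free, although GreedySanitize itself does not survive one. A third raises the cost from $a$ to about $\sqrt{4a/27}$. For small $a$ and many releases, only about a $\ln(1/a)/r$ fraction of the harmless words can be published.

The lower bounds hold for arbitrary sanitizers, which may differ from one another. The upper bounds all come from one randomized variant of GreedySanitize. We also show that a little coordination removes the penalty: it suffices for the publishers to agree on a random number of iterations.

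## 2 RELATED WORK

### Multiple Releases of Sanitized Data

Ganta et al. [2] showed that independently anonymized tables can be intersected to reveal sensitive values. Differential privacy has an exact composition theorem [3], but it is a different guarantee from that of [1]. Carrell et al. [4] conceal missed identifiers among realistic surrogates, and randomly redacted harmless words play a similar role here. We know of no earlier composition bound for classifier-based sanitization.

### Agreement Between Independent Training Runs

Replicable learners [5] use shared randomness to return the same output on independent samples. Chase et al. [6] used the Poincaré–Miranda theorem to construct distributions on which runs without shared randomness disagree. Hopkins et al. [7] proved such an impossibility for approximate agreement of classifiers, and attained approximate agreement with shared randomness. Eaton et al. [8] showed that independent regression runs can be made to agree without it.

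Our lower bound borrows from [6] the idea of locating a hard distribution by a fixed-point theorem. Disagreement alone, however, does not imply leakage, as $\Phi_2=\Phi_1$ shows. We need a distribution that fixes the redaction probabilities of sensitive and harmless words at two prescribed values simultaneously.

### Boosting and Averaging

Our base learner uses the potential argument of multicalibration [9], with polynomial tests similar to those of [10]. We stabilize it by averaging independent runs, as in bagging [11], and accumulate its outputs in small increments, as in continuous greedy optimization [12]. Our seeded algorithm uses the fact that a bounded, increasing performance curve is nearly flat at most steps, an argument also used in [8].

## 3 MODEL

We begin with the intuition. A sanitizer must suppress a frequent name, but it cannot afford to suppress every unfamiliar word. At some intermediate frequency, then, a name is published with probability $1/r$. Such a name appears in exactly one release with constant probability. A harmless word that is redacted with a small probability $\beta$ does so with probability about $r\beta^{r-1}$. The names stay hidden only if $r\beta^{r-1}$ is of order $a$ or more.

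**TABLE 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $d$ | attacker's hypothesis class and its VC dimension |
| $S$, $N$ | weighted measures of sensitive and harmless words |
| $a$ | bound on the total mass of $S$ |
| $r$, $v$ | number of releases, and $v=1-1/r$ |
| $p_l(x)$ | probability that release $l$ shows an occurrence of $x$ |
| $G$ | attacker's optimal profit |

A word is a feature vector $x\in X$ with a label $y$, which is $1$ if the word is sensitive and $0$ otherwise. To avoid questions of measurability, $X$ may be taken countable. As in the finite sample analysis of [1], we treat the published data as large, so a *corpus* is a distribution of $(x,y)$. With $\alpha=\Pr[y=1]$ and $L\ge C$, define

$$S(f)=\frac LC\cdot\frac{E[yf(x)]}{1-\alpha},\qquad N(f)=\frac{E[(1-y)f(x)]}{1-\alpha}.$$

Fix $a\in(0,1)$. We consider all corpora with $S(1)\le a$, and these have $\alpha\le1/2$. Any measure $S$ of mass at most $a$, together with any probability measure $N$, specifies such a corpus.

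### Threat Model

Release $l$ shows each occurrence of $x$ independently with probability $p_l(x)$, and otherwise shows a placeholder. The *pattern* of an occurrence is the set $\sigma\subseteq\{1,\dots,r\}$ of releases that show it. This pattern has probability

$$\pi_\sigma=\prod_{l\in\sigma}p_l\prod_{l\notin\sigma}(1-p_l).$$

The attacker chooses one classifier for each nonempty pattern and inspects its predicted positives. The best attainable profit is

$$G=\sum_{\sigma\ne\emptyset}\ \sup_{h\in\mathcal H}\,(S-N)(h\pi_\sigma).$$

Throughout, $\mathcal H$ has finite VC dimension $d$ and contains the zero classifier, so every term is nonnegative. For $r=1$, the condition $G=0$ is the inequality $L\cdot TP\le C\cdot FP$ of [1, Theorem 2]. We impose it on every classifier, whereas [1] imposes it on the most accurate one.

Our lower bounds use a variant of the star sets of Hanneke and Yang [13].

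**Definition 3.1.** A *$b$-star* consists of distinct words $x_0,\dots,x_b$ and classifiers $h_1,\dots,h_b,g\in\mathcal H$ such that, among these words, $h_i$ flags only $x_i$ and $g$ flags all except $x_0$.

Intervals have stars of every size. So do halfplanes, as points on a circle show. Linear classifiers with one indicator feature for each of $b+1$ words have a $b$-star.

### Data Publisher Model

A *sanitizer* uses a bounded number of independent labeled examples, together with private randomness, to produce a function $p:X\to[0,1]$. GreedySanitize is an example with values in $\{0,1\}$. A *profile* consists of $r$ sanitizers, possibly different, that are run independently. In particular, they do not derive common randomness from the documents being released.

The *exposure* of a profile is the supremum of $E[G]$ over corpora. Its *cost* is the supremum over corpora of $\frac1r\sum_lE[N(1-p_l)]$.

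**Definition 3.2.** The cost of $r$ releases is

$$\Phi_r(a)=\sup_{\epsilon>0}\ \inf\{\text{cost of a profile with exposure at most }\epsilon\}.$$

The number of training examples may depend on $\epsilon$ in any way.

**Example 1.** Let $\mathcal H$ consist of the constant classifiers and those that flag a single word. Take one harmless word and many names, each name having probability about $(\ln2)/m$. Given a large number $m$ of examples and an exact learner, GreedySanitize with high probability redacts precisely the names in its training set. One release then has $G=O(1/m)$. With two releases, about half of all name occurrences are visible in exactly one of them, and no harmless word is. The attacker finds these names with perfect precision and no training.

## 4 A GREEDY ALGORITHM FOR REPEATED DATA SANITIZATION

Our algorithm has a real parameter $K\ge1$, integer parameters $T$ and $M$, and a continuous *link* $\psi:[0,1]\to[0,1]$. It builds a score in $T$ increments and uses $\psi$ to turn the score into a publishing probability.

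Each increment comes from a base learner, which sees the current score $Q:X\to[0,1]$ only through random rounding. Every occurrence of $x$ receives a *mark*

$$z=\lfloor TQ(x)+U\rfloor/T,$$

with a fresh $U$ uniform on $[0,1)$. Thus $z\in[0,1]$ and $|z-Q(x)|\le1/T$. We extend $S$ and $N$ to functions of $(x,z)$ by averaging over the mark, and we take $0^0=1$. Set $\tau=1/(4T)$ and

$$D_u(f)=K\,S(f)-N(uf).$$

**Algorithm 1** SoftRedact($Q$)

1. Set $u(x,z)\leftarrow0$.
2. Repeat at most $\lfloor2K/\tau^2\rfloor+1$ times:
   - On a fresh marked sample, estimate $D_u(f)$ for $f=-1$ and for all $f=hz^{j-1}(1-u)$ with $h\in\mathcal H$ and $1\le j\le r$.
   - If no estimate exceeds $2\tau$, leave the loop.
   - Otherwise take the $f$ with the largest estimate and set $u\leftarrow\max\{0,u+\tau f\}$.
3. Return $u$.

Maximizing over $h$ is cost-sensitive classification. If $u$ is read as a redaction probability, a step with $j=1$ removes a $\tau$ fraction of the remaining positives of $h$.

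We use the standard uniform convergence theorem [14]. For a fixed weight $w$ with $|w|\le B$, a sample of size polynomial in $d$, $B$, $1/\tau$ and $\ln(1/\delta)$ estimates $E[hw]$ within $\tau$ for all $h\in\mathcal H$, with probability at least $1-\delta$. The normalizer $1-\alpha\ge1/2$ can be estimated from the same sample. We may therefore choose sample sizes so that, with probability at least $1-\tau/K$, all estimates in all iterations are within $\tau$ of the truth. Let $m_0$ be the total sample size. It depends on neither the corpus nor $Q$.

**Lemma 1.** *Algorithm 1 returns a function $u$ with values in $[0,1]$. For all $h\in\mathcal H$ and $j\le r$,*

$$E\big[D_u(hz^{j-1}(1-u))\big]\le1/T,\qquad E[N(u)]\le Ka+1/T.$$

*Proof.* Every candidate $f$ satisfies $f\le1-u$, so $u$ stays in $[0,1]$. Consider the potential $\Psi(u)=KS(u)-N(u^2)/2$, which starts at $0$ and never exceeds $K$.

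Suppose all estimates are accurate. Then each update has $D_u(f)\ge\tau$, and

$$\Psi(u+\tau f)-\Psi(u)=\tau D_u(f)-\tau^2N(f^2)/2\ge\tau^2/2.$$

Replacing negative values by zero does not decrease $\Psi$. Hence the loop ends through its stopping test, at which point $D_u(f)\le3\tau$ for every candidate.

We always have $D_u(f)\le K$, so inaccurate estimates add at most $\tau$ to the expectation. This proves the first claim. The candidate $f=-1$ gives the second. ∎

**Algorithm 2** StableSanitize

1. Set $\hat Q_0\leftarrow0$.
2. For $k=1,\dots,T$:
   - Run SoftRedact($\hat Q_{k-1}$) independently $M$ times.
   - Let $\hat q_k(x)$ be the average of $1-u(x,z)$ over these runs and over the mark $z$.
   - Set $\hat Q_k\leftarrow\hat Q_{k-1}+\hat q_k/T$.
3. Return $p=\psi(\hat Q_T)$.

### Analysis of the Idealized Score

Replace each average over $M$ runs by its expectation. This defines functions $q_k$ and $Q_k$ that depend on the corpus but are not random. Write $q=Q_T$. The next lemma controls the first $r$ powers of $q$ simultaneously.

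**Lemma 2.** *We have $N(1-q)\le Ka+1/T$. For all $h\in\mathcal H$ and $1\le j\le r$,*

$$K\,S(hq^j)\le N\big(hq^j\min\{1,j(1-q)\}\big)+3Kr^2/T.$$

*Proof.* The first claim is the second bound of Lemma 1, averaged over $k$.

For the second claim, apply Lemma 1 at stage $k$. Replacing $z^{j-1}$ by $Q_{k-1}^{j-1}$ changes the left side by at most $2K(j-1)/T$. By concavity, the mean of $u(1-u)$ at $x$, over the training data and the mark, is at most $q_k(1-q_k)$. Therefore

$$K\,S(hQ_{k-1}^{j-1}q_k)\le N\big(hQ_{k-1}^{j-1}q_k(1-q_k)\big)+2Kr/T.\tag{1}$$

At each $x$, the quantity $\Sigma=\frac jT\sum_kQ_{k-1}^{j-1}q_k$ is a lower Riemann sum of $\int_0^qjt^{j-1}dt$ with mesh at most $1/T$. The integrand is nondecreasing with values in $[0,j]$, so

$$q^j-j/T\le\Sigma\le q^j.$$

Now let $\Sigma'=\frac jT\sum_kQ_{k-1}^{j-1}q_k(1-q_k)$. Clearly $\Sigma'\le\Sigma\le q^j$. Using $Q_{k-1}\le q$ and concavity again, we also have $\Sigma'\le jq^{j-1}\cdot q(1-q)$. Multiplying (1) by $j/T$ and summing over $k$ completes the proof. ∎

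### Finite Sample Bounds

Independent publishers can all approximate the same idealized score.

**Lemma 3.** *For every corpus and every $x$, $\ E|\hat Q_T(x)-q(x)|\le(m_0+2)^T/\sqrt M$.*

The proof is in Appendix A. Lemmas 2 and 3 reduce the design of a sanitizer to inequalities in one real variable.

**Lemma 4.** *Suppose there are $A_1,\dots,A_r\in[0,1]$ such that, for all $q\in[0,1]$ and $1\le j\le r$, the value $p=\psi(q)$ satisfies*

$$\frac{A_j}K\,q^j\min\{1,j(1-q)\}\ \le\ p^j(1-p)^{r-j}\ \le\ A_jq^j.\tag{2}$$

*Suppose also that $1-\psi(q)\le\Gamma(1-q)$, where $\Gamma$ is continuous, concave and nondecreasing on $[0,\infty)$. Then $\Phi_r(a)\le\Gamma(Ka)$.*

*Proof.* First let all publishers use the idealized function $\psi(q)$. For $|\sigma|=j$, (2) and Lemma 2 give $(S-N)(h\pi_\sigma)\le3r^2/T$. Thus $G\le2^r\cdot3r^2/T$. By Jensen's inequality, the redacted fraction is at most $\Gamma(Ka+1/T)$.

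Replacing $\psi(q)$ by the actual outputs $p_1,\dots,p_r$ changes each of these two quantities by at most

$$2\sum_l(S+N)\big(|p_l-\psi(q)|\big).$$

By Lemma 3 and the uniform continuity of $\psi$, the expectation of this sum tends to zero as $M\to\infty$, uniformly over corpora. Choose $T$ large, and then $M$ large. ∎

## 5 THE COST OF REPEATED RELEASES

Our main result is the following.

**Theorem 1.** *Suppose that $\mathcal H$ has finite VC dimension and stars of every size.*

1) *$\Phi_1(a)=\Phi_2(a)=a$.*
2) *For all $r\ge2$, $\ \Phi_r(a)\ge(1-1/r)(a/r)^{1/(r-1)}$. For fixed $r\ge3$, the ratio of the two sides tends to $1$ as $a\to0$.*
3) *As $a\to0$, uniformly in $r\ge2$, $\ 1-\Phi_r(a)=(1+o(1))\,(1-a^{1/(r-1)})$.*

*The upper bounds on $\Phi_r$ do not require stars.*

### A Lower Bound for Arbitrary Publishers

We will use the inequalities $v^r<1/e<v^{r-1}$, where $v=1-1/r$ and $r\ge2$.

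**Theorem 2.** *Let $r\ge2$ and $0<\beta<v$. There is a constant $\kappa$, depending only on $v-\beta$, with the following property. Suppose each sanitizer in a profile uses at most $m\ge1$ examples, and $\mathcal H$ has a $b$-star with $b\ge\kappa m$. If the cost is below $\beta$ and the exposure is at most $\epsilon$, where $\epsilon>0$, then*

$$3\epsilon\ \ge\ av^{r-1}-r\beta^{r-1}\min\{1,e(1-\beta)\}.\tag{3}$$

The bound therefore also applies to a finite vocabulary, provided that it is larger than the training set by a constant factor.

Let $\rho^{(l)}(x)=E[1-p_l(x)]$, and let $\rho(x)$ be the average of these $r$ numbers. The proof rests on a corpus that fixes $\rho$ on almost all words.

**Lemma 5.** *Under the hypotheses of Theorem 2, there is a corpus on the star, with noiseless labels, such that*

1) *the sensitive words with $\rho=v$ have $S$-mass at least $a-2\epsilon$, and*
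2) *every word other than $x_0$ with positive $N$-mass has $\rho=\beta$.*

*Proof.* **Choosing the labels.** Let $k=\lfloor b/2\rfloor$ and $\Delta=v-\beta$. We may assume that each sanitizer receives exactly $m$ examples.

Let $Z$ be a multiset of $m$ labeled words from $\{x_0,\dots,x_{2k}\}$. Write $\rho_i(Z)$ for the probability of redacting $x_i$ on input $Z$, averaged over the sanitizers, their private randomness and the order of $Z$. For any corpus on these words, $\rho(x_i)=E[\rho_i(Z)]$.

Pair up the indices $1,\dots,2k$. Independently for each pair, put a random member in $I$ and the other in $J$. For fixed $Z$, Hoeffding's inequality shows that

$$\sum_{i\in I}\rho_i(Z)-\sum_{j\in J}\rho_j(Z)\ge k\Delta$$

has probability at most $e^{-k\Delta^2/2}$. For $k\ge m$, there are $\binom{4k+1+m}{m}\le(6ek/m)^m$ multisets. If $\kappa$ is large enough, a union bound gives a split for which the event occurs for no $Z$. Fix that split. Then every corpus on these words satisfies

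$$\sum_{i\in I}\rho(x_i)-\sum_{j\in J}\rho(x_j)<k\Delta.\tag{4}$$

The words indexed by $I$ will be sensitive. The word $x_0$ and those indexed by $J$ will be harmless.

**Choosing the frequencies.** For $t\in[0,2\epsilon]^I\times[0,1]^J$, define a corpus by

$$S(x_i)=\min\Big\{t_i,\Big(a-\sum_{i'\in I,\,i'<i}t_{i'}\Big)_+\Big\},\qquad N(x_j)=\min\Big\{t_j,\Big(1-\sum_{j'\in J,\,j'<j}t_{j'}\Big)_+\Big\},$$

with the remaining mass of $N$ on $x_0$. The probability of each sample is continuous in $t$, and hence so is $\rho$.

Map $t_i$ to $t_i+v-\rho(x_i)$ for $i\in I$, and $t_j$ to $t_j+\rho(x_j)-\beta$ for $j\in J$, clipping each coordinate to its interval. By Brouwer's theorem, this map has a fixed point. At that point,

$$t_i>0\Rightarrow\rho(x_i)\le v,\qquad t_i<2\epsilon\Rightarrow\rho(x_i)\ge v,$$
$$t_j>0\Rightarrow\rho(x_j)\ge\beta,\qquad t_j<1\Rightarrow\rho(x_j)\le\beta.$$

**The harmless words.** Suppose that some $t_j=1$. Then $N(x_0)=0$, so all the mass of $N$ lies on words with $\rho\ge\beta$. This contradicts the bound on the cost. Hence $\rho(x_j)\le\beta$ for all $j\in J$, with equality whenever $t_j>0$. This proves the second claim.

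**The sensitive words.** If $\rho(x_i)\le v$, then by the AM–GM inequality $x_i$ is visible in some release with probability at least $1-v^r>1/2$. The attacker can use $h_i$ on every pattern, so the bound on exposure gives

$$\rho(x_i)\le v\ \Rightarrow\ S(x_i)<2\epsilon.\tag{5}$$

Since $\rho\le\beta$ on $J$, (4) shows that some $i\in I$ has $\rho(x_i)<v$. For this index, $t_i=2\epsilon>S(x_i)$. The sensitive mass has therefore been used up, that is, $S(1)=a$.

Every $i$ with $S(x_i)>0$ has $t_i>0$, so $\rho(x_i)\le v$ and, by (5), $S(x_i)<2\epsilon$. With at most one exception, these indices have $t_i=S(x_i)<2\epsilon$, and thus $\rho(x_i)=v$. The exception has mass below $2\epsilon$. ∎

*Proof of Theorem 2.* On the corpus of Lemma 5, the attacker applies $g$ to the occurrences visible in exactly one release. By independence, an occurrence has such a pattern with probability

$$W=\sum_l(1-\rho^{(l)})\prod_{l'\ne l}\rho^{(l')}.$$

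Suppose $\rho=v$. Then the weights $1-\rho^{(l)}$ sum to $1$. If some $\rho^{(l)}=0$, then $W=1$. Otherwise, weighted AM–GM and the convexity of $t\ln t$ give

$$W\ge\prod_l(\rho^{(l)})^{\rho^{(l)}}\ge v^{rv}=v^{r-1}.$$

Suppose instead that $\rho=\beta$. Dropping the weights and applying Maclaurin's inequality gives $W\le r\beta^{r-1}$. Also, each product is at most $(r\beta/(r-1))^{r-1}\le e\beta^{r-1}$, while the weights sum to $r(1-\beta)$. So $W\le er(1-\beta)\beta^{r-1}$.

Since $g$ excludes $x_0$, it follows that

$$\epsilon\ge(a-2\epsilon)v^{r-1}-r\beta^{r-1}\min\{1,e(1-\beta)\},$$

which implies (3). ∎

### Matching the Lower Bound

*Proof of Theorem 1.* **Part 1.** Take $K=1$, $\psi(q)=q$, $A_j=1$ and $\Gamma(u)=u$. For $r\le2$, (2) holds by inspection, so $\Phi_r(a)\le a$.

Conversely, let $S(x_1)=a$, $N(x_1)=a'<a$ and $N(x_0)=1-a'$. Using $h_1$ on all patterns that contain $l$ shows that $(a-a')E[p_l(x_1)]\le\epsilon$. The cost is thus at least $a'(1-\epsilon/(a-a'))$. Let $\epsilon\to0$ and then $a'\to a$.

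**Part 2.** If $\Phi_r(a)<\beta<v$, then Theorem 2 applies for every $\epsilon>0$, and so

$$av^{r-1}\le r\beta^{r-1}\min\{1,e(1-\beta)\}.\tag{6}$$

This fails for every $\beta<v(a/r)^{1/(r-1)}$, which proves the lower bound.

For the upper bound, let $c=v^{r-1}/r\le1/4$. This is the maximum of $p(1-p)^{r-1}$ on $[0,1]$, and the lower bound equals $(ca)^{1/(r-1)}$. Fix $\gamma\in(0,1/2]$, write $u=1-q$, and set

$$\theta=c^3\gamma,\qquad K=\frac{c}{(1-\gamma)^2\theta^{r-1}},\qquad \psi(q)=q\max\Big\{c,\ 1-\theta u^{1/(r-1)}-\frac u\gamma\Big\}.$$

Then $K\ge1$, and $p=\psi(q)$ satisfies

$$cq\le p\le q,\qquad \theta u^{1/(r-1)}\le1-p\le\Gamma(u):=\theta u^{1/(r-1)}+2u/\gamma.\tag{7}$$

For $j=1$, take $A_1=c/(1-\gamma)$, so that $A_1/K=(1-\gamma)\theta^{r-1}$. We check the two sides of (2).

- *Upper side.* If $u\ge\gamma$, then $p=cq\le A_1q$. Otherwise $p(1-p)^{r-1}\le c\le A_1q$.
- *Lower side.* If $p\ge1-\gamma$, then (7) gives $p(1-p)^{r-1}\ge(1-\gamma)\theta^{r-1}u$. Otherwise $p(1-p)^{r-1}\ge cq\gamma^{r-1}\ge\theta^{r-1}q$. Both bounds are at least $(A_1/K)qu$.

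For $j\ge2$, take $A_j=1$. The upper side of (2) follows from $p\le q$. For the lower side, (7) gives $p^j(1-p)^{r-j}\ge c^j\theta^{r-j}q^ju$, and

$$Kc^j\theta^{r-j}\ge c^{j+1}\theta^{1-j}\ge2^{j-1}c^{4-2j}\ge j.$$

Lemma 4 now yields

$$\Phi_r(a)\le(1-\gamma)^{-2/(r-1)}(ca)^{1/(r-1)}+2Ka/\gamma.$$

Since $K$ does not depend on $a$, the last term is $o(a^{1/(r-1)})$ when $r\ge3$. Let $a\to0$ and then $\gamma\to0$.

**Part 3.** Let $\Lambda=\ln(1/a)$ be large, and put $F(t)=1-e^{-t/(r-1)}$. Take

$$K=\frac1{a\Lambda},\qquad \phi=K^{-1/(r-1)},\qquad \psi(q)=(1-\phi)q.$$

Since $1/K\le(1-p)^{r-j}\le1$, (2) holds with $A_j=(1-\phi)^j$. Lemma 4, with $\Gamma(u)=\phi+(1-\phi)u$, gives

$$1-\Phi_r(a)\ge(1-1/\Lambda)\,F(\Lambda-\ln\Lambda).$$

In the other direction, let $\beta=(a/\Lambda^2)^{1/(r-1)}<v$. Then $r(1-\beta)\le2(\Lambda+2\ln\Lambda)$, so the right side of (6) is $O(a/\Lambda)$, uniformly in $r$. The left side is at least $a/e$. Hence (6) fails for large $\Lambda$, and

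$$1-\Phi_r(a)\le1-\beta=F(\Lambda+2\ln\Lambda).$$

Because $F$ is increasing and concave with $F(0)=0$, both bounds are within a factor $1+O(\ln\Lambda/\Lambda)$ of $F(\Lambda)=1-a^{1/(r-1)}$. ∎

**Example 2.** The i2b2 corpus used in [1] has 6,853 sensitive words out of 386,736. With $L/C=5$, this gives $a\approx0.090$. A guarantee covering all corpora of that prevalence costs about 9% of the harmless words for one or two releases. It costs more than 11% for three releases, 29% for five, and 53% for ten. These are worst-case bounds, not measurements on i2b2.

### Sharing a Seed

Finally, let the publishers share a seed that is uniform on $s$ values, independent of the data, and known to the attacker. Exposure and cost now include an expectation over the seed, taken before the supremum over corpora.

**Theorem 3.** *Let $r\ge2$.*

1) *For every $\delta>0$, some seeded profile with $\{0,1\}$-valued outputs has cost at most $a+\delta$ and exposure at most $ra/s+\delta$.*
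2) *If $\mathcal H$ has stars of every size, every seeded profile with exposure at most $a/(20s)$ has cost at least $\frac1s\big(\frac a{5r}\big)^{1/(r-1)}$.*

The proof is in Appendix B. To interpret the theorem, fix $r\ge3$ and $\eta\in(0,1)$, require exposure at most $\eta a$, and let $a\to0$. A seed with at least $2r/\eta$ values permits cost $(1+o(1))a$. A seed with at most $1/(20\eta)$ values forces cost $\Omega(a^{1/(r-1)})$. The transition therefore occurs at $\log_2(1/\eta)+O_r(1)$ shared bits.

## 6 CONCLUSION

Protection against a classifier-based attacker extends to two independent releases with no additional worst-case loss of data. From the third release onward, the cost is of order $a^{1/(r-1)}$, and no finite amount of annotation avoids this. A short public seed does.

Our upper bounds concern the amount of data published, and the algorithms are not yet practical. The bounds on their training sets are exponential in the inverse of the permitted exposure, and their outputs are more general than the unions of classifiers used in [1]. We do not know whether polynomially many examples attain the same costs, nor the exact value of $\Phi_r(a)$ for fixed $a$ and $r\ge3$.

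## APPENDIX A: PROOF OF LEMMA 3

Let $\xi_k=\sup_xE|\hat Q_k(x)-Q_k(x)|$, so that $\xi_0=0$. Given $\hat Q_{k-1}$, the value $\hat q_k(x)$ is an average of $M$ independent variables in $[0,1]$. Its expected distance from its conditional mean is at most $M^{-1/2}$.

To compare that mean with $q_k(x)$, couple SoftRedact($\hat Q_{k-1}$) with SoftRedact($Q_{k-1}$). Give both the same $m_0$ fresh examples and the same rounding variables, including the one used at $x$. Algorithm 1 depends on its input only through the marks, so the two values of $u(x,z)$ agree unless one of these $m_0+1$ marks differs.

At a word $x'$, the marks differ with probability at most $T|\hat Q_{k-1}(x')-Q_{k-1}(x')|$. The fresh examples are independent of $\hat Q_{k-1}$, so

$$E|\hat q_k(x)-q_k(x)|\le(m_0+1)T\xi_{k-1}+M^{-1/2}.$$

Thus $\xi_k\le(m_0+2)\xi_{k-1}+1/(T\sqrt M)$. Iterating this $T$ times proves the lemma. ∎

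## APPENDIX B: PROOF OF THEOREM 3

**Part 1.** We define sanitizers $\mathcal A_0,\dots,\mathcal A_s$, each returning a redacted set, by iterating a simulated $r$-release attack. Let $\mathcal A_0$ return the empty set.

The sanitizer $\mathcal A_{k+1}$ runs $r$ independent copies of $\mathcal A_k$, obtaining $R_1,\dots,R_r$. Let $X_\sigma$ be the set of words with pattern $\sigma$ under these copies. On a fresh sample, it chooses for each $\sigma\ni1$ a classifier $h_\sigma$ that approximately maximizes $(S-N)(h\mathbf 1_{X_\sigma})$. By uniform convergence, the total expected shortfall can be made at most $\delta'=\delta/(rs)$. It returns

$$R_1\cup\bigcup_{\sigma\ni1}\{x\in X_\sigma:h_\sigma(x)=1\}.$$

Fix a corpus. Let $w_k=E[(S-N)(R)]$ for the output $R$ of $\mathcal A_k$, and let $G_k$ be the expected profit against $r$ independent copies of $\mathcal A_k$. The added sets are disjoint from $R_1$ and from one another. Every nonempty pattern contains some index, so by symmetry the patterns containing $1$ contribute at least $G_k/r$ in expectation. Hence

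$$w_{k+1}\ge w_k+G_k/r-\delta'.$$

Since $w_0=0$ and $w_s\le a$, we obtain $\frac1s\sum_{k<s}G_k\le ra/s+\delta$. Also $w_k\ge-\delta$ for every $k$, so $E[N(R)]\le a+\delta$. The seed selects $k\in\{0,\dots,s-1\}$, and every publisher runs $\mathcal A_k$.

**Part 2.** Let $\beta=(a/(5r))^{1/(r-1)}<v$, and suppose the cost is below $\beta/s$. Fix any value of the seed. Profit and redacted mass are nonnegative, so the resulting unseeded profile has exposure at most $a/20$ and cost below $\beta$. Theorem 2 then gives $3a/20\ge a/e-a/5$, which is false. ∎
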